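\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the sufficient optimality conditions\\ for linear distributed time-delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Ortega-Mart\'inez, Santos-S\'anchez, Rodr\'iguez-Guerrero and Mondi\'e on the infinite horizon linear quadratic problem with a pointwise and a distributed state delay. The theorem states that, for positive definite weights, a continuous symmetric solution of five Riccati relations gives the optimal control and the optimal cost, provided that its feedback is stabilizing. Four of the relations yield two ordinary differential equations along any trajectory. The delayed terms then cancel, and the fifth relation completes a square in finite dimension. No Cauchy formula, verification theorem, operator theory or derivative of the initial function is needed. The local cubic lower bound for the Bellman functional is also obtained in a few lines, with an explicit constant that depends only on the plant and the weights.
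\end{abstract}

\section{Introduction}

The infinite horizon quadratic problem for systems with a pointwise delay goes back to Krasovskii \cite{Kra}, and its Riccati relations to Ross and Fl\"ugge-Lotz \cite{Ross}. Finite horizon versions were treated in \cite{KB,ABCL}. The infinite horizon problem was later studied through operator Riccati equations in \cite{DMM,VK}, and as a limit of finite horizon problems in \cite{Kom}.

In \cite[Theorem 2]{OSRM}, Ortega-Mart\'inez, Santos-S\'anchez, Rodr\'iguez-Guerrero and Mondi\'e state sufficient optimality conditions for systems that also have a distributed delay. Their proof builds the cost of a linear feedback from the Cauchy formula, expands its time derivative, minimizes a Hamiltonian and applies the verification theorem of \cite{Ross}; see \cite{OSM} for the pointwise case.

The shortest route known to us is the classical completion of squares \cite{Wil}. For a pointwise delay it is written out by Cui, Pang and Jiang \cite[proof of Theorem 1]{CPJ}, in the setting of policy iteration. Its main step is still long. One differentiates the history inside the functional, integrates by parts in each variable, and sorts the resulting single and double integrals by type. This calculation needs an absolutely continuous initial function, so piecewise continuous ones call for an additional approximation argument.

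The proof below removes that step. All the delayed terms of the plant are collected in one vector $d(t)$, and the two integrals in the Bellman functional are treated as a vector variable $w(t)$ and a scalar variable $W(t)$. Two Riccati relations give $\dot w$, two give $\dot W$, and what remains is three lines of algebra in $\mathbb R^n$ in which $d$ cancels. The argument applies directly to piecewise continuous initial functions and compares the feedback with every input. As in \cite[Theorem 2]{OSRM}, the existence of a stabilizing solution is a hypothesis.

The contribution is this reduction; the tools are known. Besides completion of squares, we move the time dependence from the history to the kernels, as is customary for Lyapunov--Krasovskii functionals \cite{Kha}. The equations for $w$ and $W$ are modelled on those of the delay free tracking problem \cite{AM}. Our comparison is with the calculations in \cite{OSRM,OSM,CPJ}; we have not made a line by line comparison with the older papers.

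Section 2 contains the statements. In Section 3 the theorem is proved, followed by the uniqueness of the kernels and the form of the cost of a stabilizing linear feedback. Section 4 is devoted to the bounds for the Bellman functional and Section 5 to two examples. Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|v\|_R^2=v^TRv$, and $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$. Initial functions belong to the space $\mathrm{PC}([-h,0],\mathbb R^n)$ of piecewise continuous functions, a jump at $0$ being allowed, with $\|\varphi\|_h=\sup_\theta\|\varphi(\theta)\|$. The state is $x_t(\theta)=x(t+\theta)$, $\theta\in[-h,0]$. Equations involving time derivatives hold almost everywhere.

\section{Preliminaries and Problem Statement}

Let $h>0$, let $A,B\in\mathbb R^{n\times n}$ and $D\in\mathbb R^{n\times r}$, and let $E:[-h,0]\to\mathbb R^{n\times n}$ be continuous. The system is
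\begin{equation}\label{sys}
\dot x(t)=Ax(t)+d(t)+Du(t),\qquad
d(t)=Bx(t-h)+\int_{-h}^0E(\theta)x(t+\theta)\,d\theta,
\end{equation}
with $x_0=\varphi\in\mathrm{PC}([-h,0],\mathbb R^n)$. An \emph{input} is any locally square integrable function $u$; the corresponding solution is locally absolutely continuous on $[0,\infty)$. For symmetric matrices $Q>0$ and $R>0$, the cost is
\begin{equation}\label{cost}
J(\varphi,u)=\int_0^\infty\left(x^T(t)Qx(t)+u^T(t)Ru(t)\right)dt\in[0,\infty].
\end{equation}
Every feedback that is admissible in the sense of \cite{OSRM}, linear or not, generates an input for each $\varphi$. It therefore suffices to prove optimality among inputs. A linear feedback
\begin{equation}\label{uL}
u_L(x_t)=\Gamma_0x(t)+\int_{-h}^0\Gamma_1(\theta)x(t+\theta)\,d\theta,
\end{equation}
with $\Gamma_1$ piecewise continuous, is \emph{stabilizing} if the closed loop is exponentially stable. For these systems this is the same as asymptotic stability \cite{HVL}.

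A \emph{symmetric triple} consists of a matrix $\Pi_0=\Pi_0^T$ and continuous functions $\Pi_1$ on $[-h,0]$ and $\Pi_2$ on $[-h,0]^2$, all of size $n\times n$, with $\Pi_2^T(\xi,\theta)=\Pi_2(\theta,\xi)$. It defines the functional
\begin{equation}\label{V}
V(\varphi)=\varphi^T(0)\Pi_0\varphi(0)+2\varphi^T(0)\int_{-h}^0\Pi_1(\theta)\varphi(\theta)\,d\theta
+\int_{-h}^0\!\int_{-h}^0\varphi^T(\xi)\Pi_2(\xi,\theta)\varphi(\theta)\,d\xi\,d\theta
\end{equation}
and the feedback
\begin{equation}\label{ustar}
u^*(x_t)=-R^{-1}D^T\left(\Pi_0x(t)+\int_{-h}^0\Pi_1(\theta)x(t+\theta)\,d\theta\right).
\end{equation}
Put $S=DR^{-1}D^T$, and let $\partial\Pi_2$ be the derivative of $\Pi_2$ in the direction $(1,1)$. It equals $\partial_\xi\Pi_2+\partial_\theta\Pi_2$ wherever $\Pi_2$ is differentiable.

\begin{theorem}\label{main}
Let a symmetric triple be given. Assume that
\begin{itemize}
\item[a)] the feedback \eqref{ustar} is stabilizing;
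\item[b)] the following relations hold for $\xi,\theta\in[-h,0]$, the third being required only at interior points with $\xi\ne\theta$:
\begin{itemize}
\item[1)] $A^T\Pi_0+\Pi_0A-\Pi_0S\Pi_0+\Pi_1^T(0)+\Pi_1(0)+Q=0$,
\item[2)] $\Pi_1'(\theta)=(A^T-\Pi_0S)\Pi_1(\theta)+\Pi_2(0,\theta)+\Pi_0E(\theta)$,
\item[3)] $\partial\Pi_2(\xi,\theta)=-\Pi_1^T(\xi)S\Pi_1(\theta)+E^T(\xi)\Pi_1(\theta)+\Pi_1^T(\xi)E(\theta)$,
\item[4)] $\Pi_1(-h)=\Pi_0B$,
\item[5)] $\Pi_2(-h,\theta)=B^T\Pi_1(\theta)$.
\end{itemize}
\end{itemize}
Then, for every $\varphi\in\mathrm{PC}([-h,0],\mathbb R^n)$, we have $J(\varphi,u^*)=V(\varphi)$, and every input $u$ of finite cost satisfies
\begin{equation}\label{gap}
J(\varphi,u)=V(\varphi)+\int_0^\infty\|u(t)-u^*(x_t)\|_R^2\,dt,
\end{equation}
where $x$ is the trajectory produced by $u$. Hence $u^*$ attains the global minimum of \eqref{cost}, and the optimal input is unique up to a null set of times.
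\end{theorem}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 2]{OSRM}, whose further assumption $\Pi_0>0$ is not needed. There, relation 3) is printed with $2E^T(\xi)\Pi_1(\theta)$ in place of our last two terms. That version implies ours: transpose it, exchange $\xi$ and $\theta$, and average with the original. The symmetry and continuity of $\Pi_2$ enter \cite{OSRM} through its Proposition 1 and the proof of that proposition. Remark \ref{symrem} shows that the symmetry cannot be omitted.
\end{remark}

The next statement is \cite[Proposition 1]{OSRM}. Our proof of Theorem \ref{main} does not use it. We include it because it explains the form of \eqref{V}.

\begin{proposition}\label{form}
If \eqref{uL} is stabilizing, then $J(\varphi,u_L)$ has the form \eqref{V}, with $\Pi_0=\Pi_0^T>0$ and bounded kernels $\Pi_1,\Pi_2$ such that $\Pi_2^T(\xi,\theta)=\Pi_2(\theta,\xi)$.
\end{proposition}

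\noindent\textbf{Problem Statement.} We wish to deduce Theorem \ref{main} from the Leibniz rule
\begin{equation}\label{leib}
\frac{d}{dt}\int_{t-h}^tk(t,s)\,ds=k(t,t)-k(t,t-h)+\int_{t-h}^t\partial_tk(t,s)\,ds .
\end{equation}
This rule asks for no smoothness in $s$. It holds, and the integral on the left is Lipschitz in $t$, on any time interval on which $k$ is bounded, Borel, and Lipschitz in $t$ with a common constant for almost all $s$. Indeed, integrating first in $t$, from $\max(t_0,s)$ to $\min(t_1,s+h)$, gives
\[
\int_{t_0}^{t_1}\!\int_{t-h}^t\partial_tk\,ds\,dt
=\left[\int_{t-h}^tk(t,s)\,ds\right]_{t=t_0}^{t=t_1}-\int_{t_0}^{t_1}\big(k(t,t)-k(t,t-h)\big)\,dt .
\]

\section{Main results}

We begin with the theorem, whose proof uses nothing else in this section.

\begin{proof}[Proof of Theorem \ref{main}]
Let $x$ be the trajectory of any input $u$, and set
\begin{gather*}
w(t)=\int_{t-h}^t\Pi_1(s-t)x(s)\,ds,\qquad
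z(t)=\int_{t-h}^t\Pi_2(0,s-t)x(s)\,ds,\\
W(t)=\int_{t-h}^t\!\int_{t-h}^tx^T(s)\Pi_2(s-t,\sigma-t)x(\sigma)\,d\sigma\,ds .
\end{gather*}
Omitting the argument $t$, we have $V(x_t)=x^T\Pi_0x+2x^Tw+W$ and $u^*(x_t)=-R^{-1}D^Tp$, where $p=\Pi_0x+w$.

The derivatives $\Pi_1'$ and $\partial\Pi_2$ are bounded by 2) and 3), so \eqref{leib} applies and $w,W$ are locally Lipschitz. Applying it to $w$ and using 2) and 4), we get
\begin{align}
\dot w&=\Pi_1(0)x-\Pi_1(-h)x(t-h)-\int_{-h}^0\Pi_1'(\theta)x_t(\theta)\,d\theta\notag\\
&=\Pi_1(0)x-(A^T-\Pi_0S)w-z-\Pi_0d.\label{wdot}
\end{align}
Apply it to the inner and then to the outer integral in $W$. The boundary terms are equal in pairs by the symmetry of $\Pi_2$, and 3) and 5) give
\begin{align}
\dot W&=2x^Tz-2x^T(t-h)\int_{-h}^0\Pi_2(-h,\theta)x_t(\theta)\,d\theta
-\int_{-h}^0\!\int_{-h}^0x_t^T(\xi)\,\partial\Pi_2(\xi,\theta)\,x_t(\theta)\,d\xi\,d\theta\notag\\
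&=2x^Tz+w^TSw-2w^Td.\label{Wdot}
\end{align}

Now insert \eqref{sys}, \eqref{wdot} and \eqref{Wdot} in $\frac{d}{dt}V(x_t)=2p^T\dot x+2x^T\dot w+\dot W$. The terms containing $d$ add up to $2(p-\Pi_0x-w)^Td=0$, and the terms $\pm2x^Tz$ and $\pm2w^TAx$ cancel. Using 1) in the second line, we are left with
\begin{align*}
\frac{d}{dt}V(x_t)&=2x^T\big(\Pi_0A+\Pi_1(0)\big)x+2x^T\Pi_0Sw+w^TSw+2p^TDu\\
&=p^TSp+2p^TDu-x^TQx\\
&=\|u-u^*(x_t)\|_R^2-x^TQx-u^TRu .
\end{align*}
Whenever $x(t)\to0$ we have $V(x_t)\to0$, and integration over $[0,\infty)$ gives \eqref{gap}.

Under the feedback $u^*$ we have $x(t)\to0$ by a), so $J(\varphi,u^*)=V(\varphi)$. For any input of finite cost, $x$ and $u$ belong to $L^2(0,\infty)$, and so does $\dot x$ by \eqref{sys}. Then $\|x\|^2$ and its derivative $2x^T\dot x$ are both integrable, so again $x(t)\to0$. Finally, by \eqref{gap}, the value $V(\varphi)$ is attained only if $u(t)=u^*(x_t)$ almost everywhere, and this closed loop has a unique solution.
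\end{proof}

\begin{remark}\label{symrem}
The theorem fails if $\Pi_2$ is not symmetric. Take $n=r=h=1$, $A=-1$, $B=D=E=0$, $Q=2$, $R=1$, and
\[
\Pi_2(\xi,\theta)=\max(\xi-\theta,0)^2,\qquad
\Pi_1(\theta)=\int_{-1}^\theta e^{\sigma-\theta}\sigma^2\,d\sigma,\qquad
\Pi_0=1+\Pi_1(0).
\]
Then a) and 1)--5) hold. The optimal cost is $\varphi(0)^2$, but $\Pi_0>1$.
\end{remark}

\begin{corollary}\label{uniq}
At most one symmetric triple satisfies a) and b), and for it $\Pi_0>0$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{uniq}]
For any such triple, $V$ is the optimal cost, and $V$ determines the triple. Indeed, $v=\varphi(0)$ can be chosen independently of the values of $\varphi$ on $[-h,0)$. The parts of \eqref{V} of degree two and one in $v$ determine $\Pi_0$ and $\Pi_1$, and the part of degree zero determines $\Pi_2$ by polarization. If $\varphi=0$ on $[-h,0)$ and $v\neq0$, then $v^T\Pi_0v=J(\varphi,u^*)>0$, because $x(t)\ne0$ for small $t\ge0$.
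\end{proof}

\begin{proof}[Proof of Proposition \ref{form}]
Let $G=E+D\Gamma_1$, and let $K$ be the matrix solution of the closed loop with $K(0)=I$ and $K(t)=0$ for $t<0$. The Cauchy formula \cite{KM,Kha} states that, for $t\ge0$,
\[
x(t)=K(t)\varphi(0)+\int_{-h}^0K^\theta(t)\varphi(\theta)\,d\theta,\qquad
K^\theta(t)=K(t-\theta-h)B+\int_{-h}^\theta K(t-\theta+\xi)G(\xi)\,d\xi .
\]
For $t<0$ both $K(t)$ and $K^\theta(t)$ vanish, while $x(t)=\varphi(t)$. These past values contribute $\int_{-h}^0\Gamma_1(\theta-t)\varphi(\theta)\,d\theta$ to $u_L(x_t)$, where $\Gamma_1$ is extended by zero. Applying $u_L$ to matrix functions column by column, put
\[
Y(t)=\begin{bmatrix}Q^{1/2}K(t)\\ R^{1/2}u_L(K_t)\end{bmatrix},\qquad
Z(t,\theta)=\begin{bmatrix}Q^{1/2}K^\theta(t)\\ R^{1/2}\big(u_L(K^\theta_t)+\Gamma_1(\theta-t)\big)\end{bmatrix}.
\]
Then $J(\varphi,u_L)=\int_0^\infty\|Y(t)\varphi(0)+\int_{-h}^0Z(t,\theta)\varphi(\theta)\,d\theta\|^2dt$. Both $Y$ and $Z$ decay exponentially, uniformly in $\theta$. Expanding the square and using Fubini's theorem gives \eqref{V} with
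\[
\Pi_0=\int_0^\infty Y^TY\,dt,\qquad
\Pi_1(\theta)=\int_0^\infty Y^T(t)Z(t,\theta)\,dt,\qquad
\Pi_2(\xi,\theta)=\int_0^\infty Z^T(t,\xi)Z(t,\theta)\,dt .
\]
Boundedness and symmetry can be read from these formulas, and $\Pi_0\ge\int_0^\infty K^TQK\,dt>0$.
\end{proof}

\begin{remark}
The term $\Gamma_1(\theta-t)$ is absent from formulas (24) and (25) of \cite{OSRM}, and it is needed. In the scalar case $A=E=-1$, $B=\Gamma_0=0$, $D=\Gamma_1=R=1$, we have $K^\theta=0$, and those formulas give $\Pi_1=\Pi_2=0$. Yet the initial function equal to $1$ on $[-h,0)$ and to $0$ at $0$ has cost $h^3/3$. For this reason we do not reproduce their rewriting in terms of Lyapunov matrices \cite[Proposition 2]{OSRM}. Theorem \ref{main} is unaffected.
\end{remark}

\section{Lower and upper bounds for the Bellman functional}

Local cubic lower bounds originate with Huang \cite{Hua}, whose approach is followed in \cite[Proposition 3]{OSRM} with the help of Gronwall's inequality. We integrate the derivative of $\|x\|^3$ instead, as in the usual proof of one-dimensional Gagliardo--Nirenberg inequalities. Put
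\[
b=\|B\|+\int_{-h}^0\|E(\theta)\|\,d\theta,\quad q=\lambda_{\min}(Q),\quad \rho=\lambda_{\min}(R),\quad
C_0=\frac{3(\|A\|+2b)}{q}+\frac{3\|D\|}{2\sqrt{q\rho}} .
\]

\begin{proposition}\label{bounds}
For every initial function and every input of finite cost,
\begin{equation}\label{cubic}
\|\varphi(0)\|^3\le C_0\|\varphi\|_h\,J(\varphi,u).
\end{equation}
In particular, under the hypotheses of Theorem \ref{main}, for $\alpha>0$ and $\|\varphi\|_h\le\alpha$,
\[
\frac{\|\varphi(0)\|^3}{C_0\,\alpha}\le V(\varphi)\le C_1\|\varphi\|_h^2,\qquad
C_1=\|\Pi_0\|+2\int_{-h}^0\|\Pi_1\|\,d\theta+\int_{-h}^0\!\int_{-h}^0\|\Pi_2\|\,d\xi\,d\theta .
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{bounds}]
Write $\dot x=f+g$, where $f(t)$ is the part of $d(t)$ that comes from the values of $x$ at negative times. Then $\|f(t)\|\le b\|\varphi\|_h$, and Minkowski's inequality gives
\[
\|g\|_2\le(\|A\|+b)\|x\|_2+\|D\|\,\|u\|_2 .
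\]
We may assume $\varphi(0)\ne0$. As shown at the end of the proof of Theorem \ref{main}, finite cost alone implies $x(t)\to0$. So there is a last time $t_0\ge0$ with $\|x(t_0)\|=\|\varphi(0)\|$, and $\|x(t)\|\le\|\varphi\|_h$ for $t\ge t_0$. Hence
\[
\|\varphi(0)\|^3=-\int_{t_0}^\infty\frac{d}{dt}\|x\|^3\,dt
\le3\int_{t_0}^\infty\|x\|^2\big(\|f\|+\|g\|\big)\,dt
\le3\|\varphi\|_h\big(b\|x\|_2^2+\|x\|_2\|g\|_2\big).
\]
From $q\|x\|_2^2+\rho\|u\|_2^2\le J$ we get $\|x\|_2^2\le J/q$ and $\|x\|_2\|u\|_2\le J/(2\sqrt{q\rho})$. This proves \eqref{cubic}.

The lower bound for $V$ is the case $u=u^*$. Here $C_0>0$, since otherwise the system is $\dot x=0$ and a) fails. The upper bound is the triangle inequality in \eqref{V}.
\end{proof}

Thus $V$ is positive definite in the sense used in \cite{OSRM}: on each ball it dominates a strictly increasing function of $\|\varphi(0)\|$ that vanishes at zero.

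\section{Numerical examples}

The first example shows that the hypotheses of Theorem \ref{main} can be met with both delays present. Let $n=r=1$ and
\[
h=\tfrac{\pi}{6},\qquad A=\tfrac{\sqrt3}{4},\qquad B=-1,\qquad E(\theta)=-\tfrac12\cos(\theta+\tfrac\pi3),\qquad D=Q=R=1,
\]
\[
\Pi_0=\tfrac{\sqrt3}{2},\qquad \Pi_1(\theta)=-\cos(\theta+\tfrac\pi3),\qquad \Pi_2(\xi,\theta)=\cos(|\xi-\theta|+\tfrac\pi6).
\]
Since $\Pi_0=2A$ and $\Pi_1=2E$, relations 1)--3) reduce to $2\Pi_1(0)+1=0$, $\Pi_1'(\theta)=\Pi_2(0,\theta)$ and $\partial\Pi_2=0$. These hold, as do 4) and 5). The characteristic equation of the closed loop is
\[
\lambda=-\tfrac{\sqrt3}{4}-e^{-\lambda h}+\tfrac12\int_{-h}^0\cos(\theta+\tfrac\pi3)e^{\lambda\theta}\,d\theta .
\]
Suppose that a root has $\operatorname{Re}\lambda\ge0$. The last term then has modulus at most $(\sqrt3-1)/4$, so $|\lambda|<2$ and $\operatorname{Re}e^{-\lambda h}>0$. Taking real parts gives $\operatorname{Re}\lambda<-1/4$, a contradiction. All roots therefore lie in the open left half-plane, which gives a) \cite{HVL}. Notice that $\Pi_2$ has a corner along $\xi=\theta$. This is why we did not assume it to be continuously differentiable.

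The second example is the fourth order system of \cite[Section 5]{OSRM}, where $E=0$ and $\|D\|=q=\rho=1$. The matrices $A$ and $B$ printed there have Frobenius norms below $39$ and $38$, so $C_0\le346.5$. For $\|\varphi\|_h\le0.1$ and every input, \eqref{cubic} gives
\[
J(\varphi,u)\ge0.028\,\|\varphi(0)\|^3 .
\]
The coefficient reported in \cite{OSRM} for the optimal cost on the same ball is $7.6206\times10^{-23}$.

\section{Conclusions}

A symmetric solution of the Riccati relations with a stabilizing feedback gives the optimal control, and this follows from the two differential equations \eqref{wdot} and \eqref{Wdot} and a completion of squares in finite dimension. The same calculation gives the exact excess cost of any other input of finite cost and the uniqueness of the stabilizing symmetric solution. The cubic lower bound does not depend on the Riccati relations and holds for the cost of every input.

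\end{document}
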